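# A Proper Loss That Is Immune to Mutually Contaminated Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced error and AUC are *immune* to mutual contamination of binary labels: they order predictors identically on clean and corrupted data (Menon et al., 2015). Neither elicits class-probabilities. This paper shows that a loss can do both, if it examines several examples at once. We consider $K\ge2$ linearly independent class-conditional distributions, an unknown invertible mixing matrix, and class-balanced sampling, with three results. First, an explicit bounded loss on $2K-1$ examples is exactly immune, for every hypothesis class. Its unrestricted minimisers are precisely the class-probability functions of the problems whose class-conditionals have the same linear span as the clean ones. Second, we characterise all bounded immune losses on finitely many examples. Among these, $2K-1$ examples are necessary for such a guarantee, and the remaining ambiguity is unavoidable apart from orientation. Third, we give surrogate regret bounds, and a sample bound for finite hypothesis classes in which binary corruption costs a factor $(1-\alpha-\beta)^{-1}$. The loss is non-convex, and our guarantees are statistical rather than computational.

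## 1. Estimating class-probabilities while ignoring corruption

In the mutually contaminated model, the instances carrying each observed label come from an unknown mixture of the true classes. This covers class-conditional label noise, as well as learning from positive and unlabelled data.

Menon et al. (2015) identified two ways to learn in this model. One is to optimise balanced error (BER) or the area under the ROC curve (AUC) directly on the corrupted data. This works for *any* hypothesis class, but yields only a decision or an ordering. The other is to estimate the corrupted class-probabilities. These carry much more information, but the approach needs a rich hypothesis class, since the minimiser of an ordinary proper loss over a restricted class moves with the corruption. They also gave evidence that BER and AUC are essentially the only immune measures, and left other ranking risks for future work.

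Must one choose between immunity and class-probabilities? We show that one need not. BER scores one example at a time, and AUC scores two. For binary labels, a loss on *three* examples is just as immune, and recovers the class-probability function up to the effect of a corruption and a swap of the labels. Table 1 summarises this progression.

| Risk | Examples per term | Scaling under corruption | What a minimiser recovers |
|---|---|---|---|
| $\mathrm{BER}-\frac12$ | 1 | $1-\alpha-\beta$ | the sign of $\phi$ |
| $\frac12-\mathrm{AUC}$ | 2 | $1-\alpha-\beta$ | the ordering by $\phi$ |
| Equation 3 | 3 | $(1-\alpha-\beta)^2$ | $\phi$, up to a two-parameter family of maps |

*Table 1.* Immune risks for two distinct class-conditionals. Here $\alpha,\beta$ are the contamination rates, and $\phi$ is the difference of the two balanced class-probabilities.

The construction extends to $K$ linearly independent classes using $2K-1$ examples (§3). We then determine all bounded immune losses (§4), which also gives immune ranking risks beyond the AUC. This characterisation implies that no bounded loss on fewer examples suffices (§5). Finally, we make the guarantees quantitative (§6). All proofs are in the appendices.

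## 2. Background and problem setup

Let $\Delta\subset\mathbb R^K$ be the probability simplex, $e_1,\dots,e_K$ its vertices, and $\mathbf 1$ the all-ones vector. We write $|\cdot|$ for the Euclidean norm.

### 2.1. Problems, scorers, and risks

A *problem* is a tuple $D=(P_1,\dots,P_K)$ of distributions on an instance space $\mathcal X$. It is *nondegenerate* if the $P_k$ are linearly independent.

Corrupted base rates need not be related to the clean ones, so we balance the classes throughout. Thus $(\mathsf X,\mathsf Y)\sim D$ means that $\mathsf Y$ is uniform on $[K]$ and $\mathsf X\sim P_{\mathsf Y}$. Such samples can be obtained by subsampling the observed classes. Let $M$ be the marginal of $\mathsf X$, and let
$$\eta(x)=\eta_D(x)=\mathbb E[e_{\mathsf Y}\mid \mathsf X=x]$$
be the *class-probability function*. Note that $\mathbb E\,\eta(\mathsf X)=\mathbf 1/K$. Functions that agree $M$-almost everywhere are identified.

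A *scorer* is a measurable $s\colon\mathcal X\to\mathcal U$, where $\mathcal U$ is a standard Borel space. A *loss of order* $m$ is a bounded measurable $\ell\colon[K]^m\times\mathcal U^m\to\mathbb R$. Its *risk* is
$$\mathbb L^D(s)=\mathbb E\,\ell\big(\mathsf Y_1,\dots,\mathsf Y_m;\,s(\mathsf X_1),\dots,s(\mathsf X_m)\big),$$
for independent draws from $D$. Each instance has just one label. The *regret* is $\mathrm{regret}^D(s)=\mathbb L^D(s)-\inf_{s'}\mathbb L^D(s')$.

### 2.2. Contaminated distributions

A *corruption* is an invertible row-stochastic matrix $A$. It replaces $D$ by $AD=(\sum_l A_{kl}P_l)_{k\in[K]}$. For every bounded measurable $g$,
$$\mathbb E_{AD}[e_{\mathsf Y}\,g(\mathsf X)]=A\,\mathbb E_{D}[e_{\mathsf Y}\,g(\mathsf X)],\qquad\text{so that}\qquad \eta_{AD}=\frac{A\eta}{\mathbf 1^\top A\eta}.\tag{1}$$

Corruption preserves the linear span of the class-conditionals. For nondegenerate $D$, the class-probability functions of all problems with the same span as $D$ form the set
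$$\mathcal E(D)=\Big\{\frac{B\eta}{\mathbf 1^\top B\eta}\;:\;B\text{ invertible},\ B\mathbf 1=\mathbf 1,\ B\eta\ge0\ \text{a.e.}\Big\}.\tag{2}$$

When $K=2$, we write $D=(P,Q)$ and code $z\in\Delta$ by $z_1-z_2\in[-1,1]$. Labels become $\pm1$, and $\eta$ becomes $\phi=\eta_1-\eta_2$. Then
$$A=\begin{bmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{bmatrix},\qquad \det A=1-\alpha-\beta,\qquad \phi_{AD}=\frac{(1-\alpha-\beta)\,\phi}{1+(\beta-\alpha)\,\phi}.$$

### 2.3. Immunity and propriety

A loss is *immune* if, for every instance space, problem $D$, corruption $A$ with $\det A>0$, and pair of scorers,
$$\mathbb L^D(s)\le\mathbb L^D(s')\iff\mathbb L^{AD}(s)\le\mathbb L^{AD}(s').$$
Equivalently, the clean and corrupted minimisers coincide over every hypothesis class. For $K=2$, the determinant condition is the usual $\alpha+\beta<1$.

A loss with $\mathcal U=\Delta$ is *proper* if $\eta_D$ minimises $\mathbb L^D$ for every nondegenerate $D$. It is *strictly proper up to corruption* if, in addition, every minimiser lies in $\mathcal E(D)$.

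## 3. Class-probability estimation can be immune to corruption

We describe the binary loss first, and then the general one.

### 3.1. Three examples suffice for binary labels

Given predictions $t_0,t_1,t_2\in[-1,1]$, put $a=t_2(t_1-t_0)$ and $b=t_1(t_2-t_0)$. The loss depends on the labels only through which is the odd one out:
$$\ell(y;t)=\frac1{\sqrt{a^2+b^2}}\cdot\begin{cases}-(a+b)&\text{if } y_0\ne y_1=y_2,\\ a&\text{if } y_1\ne y_0=y_2,\\ b&\text{if } y_2\ne y_0=y_1,\\ 0&\text{if } y_0=y_1=y_2.\end{cases}\tag{3}$$
We set $\ell=0$ when $a=b=0$.

To see where this comes from, note that corruption acts on $\phi$ by a fractional linear map that fixes $0$. Such maps preserve the cross-ratio of $t_0,t_1,t_2$ and $0$, which is $a/b$. Equation 3 scores a prediction of this cross-ratio.

### 3.2. The loss for any number of classes

Let $m=2K-1$. Split $m$ vectors in $\mathbb R^K$ into one vector $z_0$ and two lists $Z,Z'$ of length $K-1$, and define
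$$W(z_0,Z,Z')=\Big(\det(z_0,Z)\det(\mathbf 1,Z'),\ \ \det(\mathbf 1,Z)\det(z_0,Z')\Big)\in\mathbb R^2.$$
Let $N=W/|W|$, with $N=0$ where $W=0$. For labels $y\in[K]^m$ and predictions $u\in\Delta^m$, the *cross-ratio loss* is
$$\ell(y;u)=-\big\langle W(e_{y_1},\dots,e_{y_m}),\,N(u_1,\dots,u_m)\big\rangle.\tag{4}$$
It is bounded by $\sqrt2$ in absolute value. For $K=2$ we have $W=(a,b)/2$, which gives Equation 3. Our main result is the following.

**Theorem 1.** *Pick any $K\ge2$ and any problem $D$, and let $\mathbb L$ be the risk of the cross-ratio loss.*

*(a) For every corruption $A$ and scorer $s$,*
$$\mathbb L^{AD}(s)=(\det A)^2\cdot\mathbb L^D(s).$$

*(b) If $D$ is nondegenerate, the set of minimisers of $\mathbb L^D$ over all scorers is exactly $\mathcal E(D)$.*

Thus the loss is both immune and strictly proper up to corruption. Part (a) holds however badly the hypothesis class is misspecified. Part (b) needs no anchor points, separability or smoothness, and $A$ need not be diagonally dominant.

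### 3.3. When the clean class-probabilities are recovered

A hypothesis class may meet $\mathcal E(D)$ only in $\eta$ and its relabellings. Minimising the corrupted risk then recovers the clean model, although no noise parameter is fitted.

**Corollary 2.** *Let $K=2$ and $P\ne Q$. Let $\mathcal S$ be a class of scorers containing $\phi$, and suppose that either*

*(i) every $s\in\mathcal S$ has essential infimum $-1$ and essential supremum $1$; or*

*(ii) $M$ has a density on $\mathbb R^d$, and $\mathcal S$ is the logistic class $\{x\mapsto\tanh((\langle w,x\rangle+b)/2)\}$.*

*Then, under any corruption, the minimisers of the corrupted cross-ratio risk over $\mathcal S$ are the members of $\{\phi,-\phi\}\cap\mathcal S$.*

If $\alpha+\beta<1$, the correct sign is the one for which thresholding at zero gives corrupted BER below $\frac12$.

**Relation to existing work** Standard convex and proper losses are not robust to label noise (Long & Servedio, 2010; Reid & Williamson, 2010). Symmetric losses give immune surrogates for BER and AUC, but do not recover class-probabilities (van Rooyen et al., 2015; Charoenphakdee et al., 2019). Loss correction needs the noise matrix (Natarajan et al., 2013), whose identification requires further assumptions (Scott et al., 2013; Katz-Samuels et al., 2019).

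Two ingredients of Equation 4 are borrowed. Normalising by $|W|$ is the device of the spherical score (see Gneiting & Raftery, 2007). Factoring out an unknown channel through determinants, including a product of two, is the idea behind determinant-based mutual information (Kong, 2020; Xu et al., 2019). That criterion is maximised by hard predictions, so it does not elicit probabilities. Identifiability of the logistic model under misclassification is classical (Hausman et al., 1998).

When binary corruption preserves the marginal, the correlation between score and label is already immune, and is maximised by increasing affine transforms of the class-probability. This fails under mutual contamination. For example, classifiers with false positive and negative rates $(0,\frac12)$ and $(\frac12,0)$ have equal balanced correlations, but not after corruption with $\alpha=0,\beta=\frac12$. We know of no earlier loss with both properties in Theorem 1.

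## 4. Every immune risk comes from determinants

We now describe all immune losses. Draw $j$ independent lists, where the $k$th entry of each list is an independent draw from $P_k$. Let $\psi$ be a bounded measurable function of the $jK$ scores that changes sign whenever two scores in the same list are swapped. We call $J^D(s)=\mathbb E\,\psi$ a *determinantal risk of weight* $j$.

**Theorem 3.** *Pick any $K\ge2$ and any loss of order $m$ whose risk is not constant. The loss is immune if and only if its risk is a strictly increasing function of a determinantal risk of some weight $j\ge1$. In that case one can take $j(K-1)\le m$.*

### 4.1. Ranking risks beyond the AUC

Let $K=2$. For classifiers, a determinantal risk is a multiple of $(1-2\,\mathrm{BER})^j$. For real scores, a weight-one $\psi$ that uses only their order is a multiple of $\mathrm{sign}(u-v)$, which gives the AUC. In these two senses BER and AUC are indeed unique.

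Higher weights give other ranking risks. For lists $(u_i,v_i)$, put $t=\min(u_1,v_1)$ and
$$\psi=\mathrm{sign}(u_1-v_1)\prod_{i=2}^j\big([\![u_i>t]\!]-[\![v_i>t]\!]\big).$$
If the score distributions are continuous, then (Appendix B.2)
$$J^D(s)=\frac{j+1}{j}\int_0^1\big(\mathrm{ROC}(f)-f\big)^j\,df.\tag{5}$$
So every moment of the height of the ROC curve above the diagonal is immune. The odd moments increase with the curve, and the first is $\mathrm{AUC}-\frac12$.

### 4.2. What immunity must cost

Theorem 3 also accounts for two features of the cross-ratio loss.

**Corollary 4.** *Pick any immune proper loss and any nondegenerate $D$. Every member of $\mathcal E(D)$ arising from a matrix with $\det B>0$ minimises $\mathbb L^D$. If the loss is strictly proper up to corruption, it cannot be continuous in the predictions.*

Apart from the sign of $\det B$, then, the set of minimisers in Theorem 1 is as small as possible.

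**Relation to existing work** Menon et al. (2015, Propositions 8 and 9) characterise BER among classification measures. Haddad (2022) gives sufficient conditions for ranking losses to tolerate class-conditional noise. Theorem 3 is necessary and sufficient, for any score space and any finite order. Its last step uses classical invariant theory (Weyl, 1939). The integral in Equation 5 with $j=2$ is the Cramér–von Mises functional.

## 5. Fewer examples do not suffice

The order of the cross-ratio loss is optimal.

**Theorem 5.** *Pick any $K\ge2$. No bounded loss of order $m\le2K-2$ is both immune and strictly proper up to corruption.*

In particular, no bounded pointwise or pairwise loss has both properties for binary labels. By Theorem 3, a shorter loss either has weight one, or sees only differences between class-conditionals. We rule out both on an instance space of $K+1$ points.

**Relation to existing work** Casalaina-Martin et al. (2017) show that several observations from one distribution allow more of its properties to be elicited. Here the observations are labels of different instances, and they serve to cancel the corruption.

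## 6. Learning from a finite corrupted sample

In this section, $\mathbb L$ and regret refer to the cross-ratio loss.

### 6.1. Low regret gives good class-probabilities

For $K=2$, let $\mathcal T$ consist of the maps $t\mapsto t/(c+dt)$ with $c\ne0$, clipped to $[-1,1]$ and set to $0$ at a pole. This two-parameter family includes the maps induced by corruptions, and their inverses.

**Proposition 6.** *Let $K=2$, and let $\Gamma=\mathbb E|\phi(\mathsf X)|>0$ be the total variation distance between $P$ and $Q$. For every $s\colon\mathcal X\to[-1,1]$,*
$$\frac{\Gamma^3}{64}\cdot\inf_{T\in\mathcal T}\mathbb E\big(\phi(\mathsf X)-T(s(\mathsf X))\big)^2\ \le\ \mathrm{regret}^D(s)\ \le\ 6\,\mathbb E|\phi(\mathsf X)-s(\mathsf X)|.$$

For general $K$ there is a similar lower bound, with a constant depending on the clean problem. We take $\sin\angle(z,0)=1$.

**Proposition 7.** *Pick any nondegenerate $D$. There is $C_D<\infty$ such that, for every $s\colon\mathcal X\to\Delta$, some matrix $B$ with $B\mathbf 1=\mathbf 1$ satisfies*
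$$\mathbb E\sin^2\angle\big(\eta(\mathsf X),Bs(\mathsf X)\big)\le C_D\cdot\mathrm{regret}^D(s).$$

The maps $T$ and $B$ express the ambiguity in Corollary 4. In general they cannot be found from corrupted data alone.

### 6.2. The price of corruption

Theorem 1 shrinks the risk by $(\det A)^2$, which might suggest a large statistical penalty. However, the sampling error shrinks too. Given $n\ge m$ independent examples from $AD$, let $\hat{\mathbb L}(s)$ be the average loss over all ordered $m$-tuples of distinct examples.

**Proposition 8.** *Pick any $D$, corruption $A$, finite class $\mathcal S$ and $\delta\in(0,1)$. Put $\kappa=\max_y\|A^{-1}e_y\|_1$ and $p=\max\{2,\ln(|\mathcal S|/\delta)\}$. With probability at least $1-\delta$, any minimiser $\hat s$ of $\hat{\mathbb L}$ over $\mathcal S$ satisfies*
$$\mathbb L^D(\hat s)-\min_{s\in\mathcal S}\mathbb L^D(s)\le31\,(2K-1)^{3/2}\,\kappa\,\sqrt{p/n}.$$

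For binary labels with $\alpha+\beta<1$, we have $\kappa=(1-\alpha-\beta)^{-1}$. This is the same factor as in the BER and AUC bounds of Menon et al. (2015). When $P\neq Q$, Propositions 6 and 8 together give
$$\inf_{T\in\mathcal T}\mathbb E\big(\phi-T(\hat s)\big)^2\le\frac{64}{\Gamma^3}\left(6\min_{s\in\mathcal S}\mathbb E|\phi-s|+\frac{162}{1-\alpha-\beta}\sqrt{\frac pn}\right).$$
Corruption inflates the estimation term, but leaves the approximation term untouched.

**Relation to existing work** The proof of Proposition 8 shows that $\hat{\mathbb L}$ is a positive multiple of the empirical risk computed with the unbiased corrected labels of Natarajan et al. (2013). The learner therefore performs their correction without knowing $A$.

## 7. Conclusion

For linearly independent class-conditionals, immunity to mutual contamination is compatible with estimating class-probabilities up to the ambiguity in Equation 2. A bounded loss needs exactly $2K-1$ examples to achieve this.

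We have not given an efficient method for minimising the cross-ratio loss, nor evaluated it empirically. The clean risk can also be exponentially small in $K$, so the quantitative bounds are mainly useful for few classes. Both issues merit further study.

## References

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. Multi-observation elicitation. In *COLT*, 2017.

Charoenphakdee, N., Lee, J., and Sugiyama, M. On symmetric losses for learning from corrupted labels. In *ICML*, 2019.

Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.

Haddad, D. Noise tolerance of learning to rank under class-conditional label noise. arXiv:2208.02126, 2022.

Hausman, J. A., Abrevaya, J., and Scott-Morton, F. M. Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics*, 87, 1998.

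Katz-Samuels, J., Blanchard, G., and Scott, C. Decontamination of mutual contamination models. *JMLR*, 20, 2019.

Kong, Y. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA*, 2020.

Long, P. M. and Servedio, R. A. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

Menon, A. K., van Rooyen, B., Ong, C. S., and Williamson, R. C. Learning from corrupted binary labels via class-probability estimation. In *ICML*, 2015.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NIPS*, 2013.

Reid, M. D. and Williamson, R. C. Composite binary losses. *JMLR*, 11, 2010.

Rio, E. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22, 2009.

Scott, C., Blanchard, G., and Handy, G. Classification with asymmetric label noise: Consistency and maximal denoising. In *COLT*, 2013.

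van Rooyen, B., Menon, A. K., and Williamson, R. C. An average classification algorithm. arXiv:1506.01520, 2015.

Weyl, H. *The Classical Groups*. Princeton University Press, 1939.

Xu, Y., Cao, P., Kong, Y., and Wang, Y. $\mathcal L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise. In *NeurIPS*, 2019.

---

# Proofs for "A Proper Loss That Is Immune to Mutually Contaminated Labels"

## A. Helper results

### A.1. Properties of the cross-ratio loss

The map $W$ is linear in each of its $m$ arguments. If $B\mathbf 1=\mathbf 1$, multiplicativity of the determinant gives
$$W(Bz_1,\dots,Bz_m)=(\det B)^2\,W(z_1,\dots,z_m).\tag{6}$$
We apply $\eta$ and $s$ entrywise to tuples of instances.

**Lemma 9.** *For $\mathbf x\in\mathcal X^m$, put $w=W(\eta(\mathbf x))$ and $r(\mathbf x)=|w|-\langle w,N(s(\mathbf x))\rangle\ge0$. Then:*

*(a) $\mathrm{regret}^D(s)=\mathbb E_{M^m}\,r$.*

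*(b) $r(\mathbf x)=0$ if and only if $w=0$ or $W(s(\mathbf x))$ is a positive multiple of $w$.*

*(c) If $w\ne0$ and $\Lambda$ is any line through the origin containing $W(s(\mathbf x))$, then $r(\mathbf x)\ge\mathrm{dist}(w,\Lambda)^2/(2|w|)$.*

*Proof.* By independence and multilinearity, $\mathbb L^D(s)=-\mathbb E\langle W(\eta),N(s)\rangle$. By Cauchy–Schwarz this is at least $-\mathbb E|W(\eta)|$, with equality at $s=\eta$. This gives (a) and (b). For (c), let $\theta$ be the angle between $w$ and $\Lambda$. Then $r\ge|w|(1-|\cos\theta|)\ge|w|\sin^2\theta/2$. ∎

For $\mathbf z\in\mathcal X^{K-1}$, define the linear functional $f_{\mathbf z}(v)=\det(v,\eta(\mathbf z))$ on $\mathbb R^K$.

**Lemma 10.** *Let $D$ be nondegenerate, and draw $\mathbf z_1,\dots,\mathbf z_K$ independently from $M^{K-1}$. With positive probability, the functionals $f_{\mathbf z_i}$ are linearly independent and none vanishes at $\mathbf 1$.*

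*Proof.* By nondegeneracy, no nonzero linear functional vanishes on $\eta(\mathsf X)$ almost surely. Hence $\mathbf 1=K\,\mathbb E\eta(\mathsf X)$ is interior to the convex cone generated by the support of $\eta(\mathsf X)$. Otherwise a supporting functional would be nonnegative on $\eta(\mathsf X)$ with nonpositive mean, and so would vanish almost surely.

An infinite i.i.d. sample of $\eta(\mathsf X)$ is almost surely dense in this support. So finitely many of its members generate a cone $\mathcal C$ with $\mathbf 1$ in its interior. Each facet of $\mathcal C$ spans the kernel of some $f_{\mathbf z}$, where $\mathbf z$ consists of sample points with distinct indices. None of these functionals vanishes at $\mathbf 1$. They cannot all vanish at a vector $v\neq0$, because $\mathcal C$ contains no line.

There are countably many tuples of indices. It follows that, for each $v\ne0$,
$$\mathbb P\big(f_{\mathbf z}(\mathbf 1)\ne0,\ f_{\mathbf z}(v)\ne0\big)>0.$$
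Apply this successively to $\mathbf z_1,\dots,\mathbf z_K$, each time with $v$ in the common kernel of the preceding functionals. ∎

### A.2. Immunity forces a scaling law

A risk depends on $(D,s)$ only through $\mu=(\mu_1,\dots,\mu_K)$, where $\mu_k$ is the law of the score under $P_k$. We write it as
$$R(\mu)=K^{-m}\sum_{y\in[K]^m}\int\ell(y;u)\,d\mu_{y_1}(u_1)\cdots d\mu_{y_m}(u_m),$$
which also makes sense for signed measures.

Any two probability tuples $\mu,\mu'$ arise from two scorers on a single problem: take $P_k=\mu_k\otimes\mu'_k\otimes\delta_k$ and project onto the first two coordinates. Immunity therefore says that $R(\mu)\le R(\mu')\iff R(A\mu)\le R(A\mu')$ for all $\mu,\mu'$ and all corruptions with $\det A>0$.

Risks are polynomial along lines, which gives the following *continuation principle*. Suppose a polynomial in risks vanishes on a nonempty set of the form $\{\mu:R(\mu)\in I\}$, where $I$ is an open interval and $\mu$ ranges over probability tuples. Then it vanishes on all probability tuples, by joining each to that set with a segment. It then vanishes on all tuples of signed measures of total mass one, since these have the form $(1+t)\mu'-t\mu''$.

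**Lemma 11.** *Let $R$ be a nonconstant immune risk of order $m$. Then $R$ is a strictly increasing function of a risk $J$ such that, for some integer $j\ge1$ with $j(K-1)\le m$,*
$$J(B\mu)=(\det B)^jJ(\mu)\quad\text{whenever }B\mathbf 1=\mathbf 1.\tag{7}$$
*If $j(K-1)=m$, then $J$ depends only on the differences $\mu_k-\mu_l$.*

*Proof.* **Step 1: uninformative scorers have equal risk.** Put $R_0(\nu)=R(\nu,\dots,\nu)$. Apply immunity to $\varepsilon I+(1-\varepsilon)\mathbf 1e_k^\top$ and let $\varepsilon\downarrow0$. This shows that $R(\mu)\le R(\mu')$ implies $R_0(\mu_k)\le R_0(\mu'_k)$ for every $k$. Comparing tuples that begin $(\nu,\nu')$ and $(\nu',\nu)$ gives $R_0(\nu)=R_0(\nu')$. After subtracting a constant from the loss, we may assume $R_0=0$.

**Step 2: passing to the leading term.** Let $C_\varepsilon=\varepsilon I+(1-\varepsilon)\mathbf 1\mathbf 1^\top/K$, and expand
$$R(C_\varepsilon\mu)=\sum_{i=1}^m\varepsilon^iR_i(\mu).$$
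Each $R_i$ is a risk of order $m$. Let $J=R_q$ be the first that is not identically zero on probability tuples. Since $C_\varepsilon C_{\varepsilon'}=C_{\varepsilon\varepsilon'}$, we have $J(C_\varepsilon\mu)=\varepsilon^qJ(\mu)$. In particular $J$ is not constant.

Since $J(\mu)=\lim_{\varepsilon\downarrow0}\varepsilon^{-q}R(C_\varepsilon\mu)$, immunity makes $J$ a nondecreasing function of $R$, whose range is an interval. By continuation, this function cannot be constant on an open subinterval. So it is strictly increasing, and $J$ is immune.

If $q=m$, then $J(\mu)=R(\mu_1-\bar\mu,\dots,\mu_K-\bar\mu)$, where $\bar\mu$ is the average of the $\mu_k$. This depends only on differences.

Fix a probability tuple $\mu^0$ with $J(\mu^0)\ne0$. Suppose that a risk $G$ is a function of $J$ on probability tuples, and that $G(C_\varepsilon\mu)=\varepsilon^iG(\mu)$. Whenever $J(\mu)/J(\mu^0)=\varepsilon^q$ with $\varepsilon\in(0,1)$, we have $J(\mu)=J(C_\varepsilon\mu^0)$, and hence
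$$G(\mu)=G(\mu^0)\,\big(J(\mu)/J(\mu^0)\big)^{i/q}.\tag{8}$$

**Step 3: corruptions that preserve the marginal.** Let $A$ be doubly stochastic with $\det A>0$. It commutes with $C_\varepsilon$, so Equation 8 applies to $G(\mu)=J(A\mu)$ with $i=q$. By continuation,
$$J(A\mu)=\chi(A)J(\mu),\qquad\text{where }\chi(A)=J(A\mu^0)/J(\mu^0).$$
Both sides are polynomial in $A$, so the identity extends to all matrices with unit row and column sums.

Restriction to $\mathbf 1^\perp$ identifies these matrices with all $(K-1)\times(K-1)$ matrices, and $\chi$ is a multiplicative polynomial on them with $\chi(I)=1$. It equals $1$ on commutators, which generate the special linear group. Hence $\chi=\det^j$ for an integer $j\geq0$. Taking $A=C_\varepsilon$ gives $q=j(K-1)$, so $j\ge1$ and $j(K-1)\le m$.

**Step 4: shifts of the marginal.** For $b\perp\mathbf 1$, let $S_b=I+\mathbf 1b^\top$. Then
$$S_bS_{b'}=S_{b+b'},\qquad \det S_b=1,\qquad S_bC_\varepsilon=C_\varepsilon S_{\varepsilon b}.$$
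For small $|t|$, the matrix $C_{1/2}S_{tb}$ is a corruption with positive determinant. So $J(S_{tb}\mu)=2^qJ(C_{1/2}S_{tb}\mu)$ is a function of $J(\mu)$.

Its derivative at $t=0$, which we call $G(\mu)$, is therefore also a function of $J(\mu)$. It satisfies $G(C_\varepsilon\mu)=\varepsilon^{q+1}G(\mu)$. By Equation 8 and continuation, $G^q=cJ^{q+1}$ for a constant $c$.

The polynomial $f(t)=J(S_{tb}\mu)$ thus satisfies $(f')^q=cf^{q+1}$. If $c=0$ then $f$ is constant, and if $c\ne0$ a comparison of degrees gives the same conclusion. Hence $J(S_b\mu)=J(\mu)$.

Finally, suppose $B\mathbf 1=\mathbf 1$, and let $b^\top=(\mathbf 1^\top B-\mathbf 1^\top)/K$. Then $B=(B-\mathbf 1b^\top)S_b$, and the first factor has unit row and column sums. Steps 3 and 4 give Equation 7. ∎

## B. Proofs of the results in the main body

### B.1. The cross-ratio loss is immune and proper

*Proof of Theorem 1.* Apply Equation 1 to each of the $m$ independent examples, and then use Equation 6:
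$$\mathbb L^{AD}(s)=-\mathbb E_{M^m}\langle W(A\eta),N(s)\rangle=(\det A)^2\,\mathbb L^D(s).$$
This proves (a).

For (b), first let $s=B\eta/(\mathbf 1^\top B\eta)\in\mathcal E(D)$. The denominator is positive almost everywhere. By Equation 6, $W(s(\mathbf x))$ is a positive multiple of $W(\eta(\mathbf x))$. So $s$ is a minimiser, by Lemma 9.

Conversely, let $s$ be a minimiser, so that $r=0$ almost everywhere. By Lemma 10 and Fubini's theorem, we can fix $\mathbf z_1,\dots,\mathbf z_K$ satisfying the conclusion of that lemma, such that $r(x,\mathbf z_i,\mathbf z_l)=0$ for all $i\ne l$ and almost every $x$. Write $f_i=f_{\mathbf z_i}$ and $g_i(v)=\det(v,s(\mathbf z_i))$. By Lemma 9(b),
$$\big(g_i(s(x))\,g_l(\mathbf 1),\ g_i(\mathbf 1)\,g_l(s(x))\big)\ \text{ is a positive multiple of }\ \big(f_i(\eta(x))\,f_l(\mathbf 1),\ f_i(\mathbf 1)\,f_l(\eta(x))\big)\tag{9}$$
whenever the latter is nonzero.

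By nondegeneracy, each $f_i(\eta(\mathsf X))$ is nonzero with positive probability. The first coordinate of Equation 9 then gives $g_l(\mathbf 1)\ne0$ for every $l$.

Let $F$ and $G$ be the matrices with rows $f_i/f_i(\mathbf 1)$ and $g_i/g_i(\mathbf 1)$. Both fix $\mathbf 1$, and $F$ is invertible. Put $\sigma_i=\mathrm{sign}(f_i(\mathbf 1)g_i(\mathbf 1))$. For almost every $x$, choose any $i$ with $(F\eta(x))_i\ne0$ and apply Equation 9 for all $l\ne i$. This gives
$$Gs(x)=\lambda(x)\,F\eta(x),\qquad \mathrm{sign}\,\lambda(x)=\sigma_i\sigma_l\quad\text{for all }l\ne i.$$
The vectors $\eta(x)$ span $\mathbb R^K$ even after a null set is removed, so $G$ is invertible. Thus $s=\lambda B\eta$, where $B=G^{-1}F$ is invertible and fixes $\mathbf 1$.

It remains to show that $\lambda>0$. If $K=2$, its sign is the constant $\sigma_1\sigma_2$. If $K\ge3$, every index $i$ is available on a set of positive measure, so all the $\sigma_l$ agree and the sign is again constant. Since $\mathbf 1^\top s=1$,
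$$\mathbb E[1/\lambda(\mathsf X)]=\mathbb E[\mathbf 1^\top B\eta(\mathsf X)]=1,$$
and so that sign is positive. Hence $B\eta=s/\lambda\ge0$, and $s\in\mathcal E(D)$. ∎

*Proof of Corollary 2.* Since $\phi\in\mathcal S$, Theorem 1 shows that the minimisers form $\mathcal S\cap\mathcal E(D)$. Let $s$ be one of them, with matrix $B$. It suffices to show that each row of $B$ contains a zero. An invertible $2\times2$ matrix with this property and unit row sums is a permutation matrix.

(i) Here $\eta$ comes arbitrarily close to both vertices of $\Delta$, so $B\eta\ge0$ forces $B\ge0$. Since $s$ also approaches both vertices, each coordinate of $B\eta$ has essential infimum zero. So each row contains a zero.

(ii) Write the odds of $\phi$ and $s$ as $\rho^*=e^{\langle w^*,x\rangle+b^*}$ and $\rho=e^{\langle w,x\rangle+b}$. We have $w^*\ne0$ because $P\ne Q$. The identity
$$\rho\,(B_{21}\rho^*+B_{22})=B_{11}\rho^*+B_{12}$$
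holds on a set of positive Lebesgue measure, and hence everywhere by analyticity.

Exponentials with distinct weight vectors are linearly independent. If $B_{21}B_{22}\ne0$, then $\{w+w^*,w\}=\{w^*,0\}$. This forces $w=0$ and makes the rows of $B$ proportional, a contradiction. So the left side has exactly one nonzero term, and therefore so does the right. ∎

### B.2. The characterisation of immune risks

We use the first fundamental theorem for $\mathrm{SL}_K$ (Weyl, 1939): every $\mathrm{SL}_K$-invariant multilinear form in $jK$ vectors of $\mathbb R^K$ is a linear combination of products of $j$ determinants, taken over partitions of the vectors into blocks of size $K$.

*Proof of Theorem 3.* Integrating $\psi$ over one list gives an alternating multilinear function of $(\mu_1,\dots,\mu_K)$. So a determinantal risk satisfies Equation 7, and any strictly increasing function of it is immune.

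Conversely, take $J$ and $j$ from Lemma 11. We show that $J$ is determinantal, working first with finitely supported measures.

By Equation 7, replacing $\mu_k$ with $\mu_l+t(\mu_k-\mu_l)$, for $l\neq k$, multiplies $J$ by $t^j$. So $J$ has degree at most $j$ in each $\mu_k$. Let $\tilde J$ be its homogenisation to degree $j$ in each $\mu_k$. When the total masses $d_k=\mu_k(\mathcal U)$ are nonzero, this is
$$\tilde J(\mu)=\Big(\prod_k d_k^j\Big)\,J(\mu_1/d_1,\dots,\mu_K/d_K).$$
For invertible $G$, apply Equation 7 with $B=\mathrm{diag}(Gd)^{-1}G\,\mathrm{diag}(d)$. This gives $\tilde J(G\mu)=(\det G)^j\tilde J(\mu)$ for generic masses, and so for all masses by continuity.

Let $\Phi$ be the symmetric $jK$-linear form on finitely supported $\mathbb R^K$-valued measures whose diagonal is $\tilde J$. By uniqueness of polarisation, it is $\mathrm{SL}_K$-invariant. Hence, for each $u\in\mathcal U^{jK}$, so is the form
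$$\Phi_u(z_1,\dots,z_{jK})=\Phi(z_1\delta_{u_1},\dots,z_{jK}\delta_{u_{jK}}).$$
Up to the factor $(jK)!$, this is the multilinear part of the polynomial $\tilde J(\sum_iz_i\delta_{u_i})$. Interpolating that polynomial on a fixed grid of positive vectors shows that the coefficients of $\Phi_u$ are bounded and measurable in $u$.

By the fundamental theorem, $\Phi_u$ is a combination of products of $j$ determinants. After fixing a basis of such products, its coefficients in that basis are also bounded and measurable in $u$. Now
$$J(\mu)=\sum_u\Phi_u\big(\mu\{u_1\},\dots,\mu\{u_{jK}\}\big).$$
Expanding the determinants and renaming the variables expresses this as $\mathbb E\,\psi$, with $\psi$ alternating within each list.

Finally, two risks that agree on finitely supported laws agree on all laws. Indeed, their values at empirical measures converge in probability to their population values, since the losses are bounded. ∎

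*Proof of Equation 5.* Let $\mu_P,\mu_Q$ be the score laws, let $\bar F_P,\bar F_Q$ be their survival functions, and put $h=\bar F_P-\bar F_Q$. Then $dh=d\mu_Q-d\mu_P$. Conditioning on the first list and integrating by parts,
$$J=\int h^{j-1}(\bar F_P\,d\mu_Q-\bar F_Q\,d\mu_P)=\int h^j\,d\mu_Q+\int\bar F_Q\,h^{j-1}\,dh=\Big(1+\frac1j\Big)\int h^j\,d\mu_Q.$$
Now substitute $f=\bar F_Q$. ∎

*Proof of Corollary 4.* The first claim is trivial for a constant risk. Otherwise, Equation 7 shows that $\mathbb L^D$ and $\mathbb L^{BD}$ have the same minimisers when $\det B>0$. By propriety these include $\eta_{BD}$.

In particular $\eta_{C_\varepsilon D}$ is a minimiser for every $\varepsilon\in(0,1]$, and it tends to $\mathbf 1/K$ as $\varepsilon\downarrow0$. For a continuous loss, dominated convergence would make this constant scorer a minimiser. But no constant scorer lies in $\mathcal E(D)$, since $\eta$ spans $\mathbb R^K$. ∎

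### B.3. The lower bound on the order

*Proof of Theorem 5.* Suppose such a loss exists. Its risk is not constant, so it has the same minimisers as the risk $J$ of Lemma 11. Since $m\le2K-2$, either $j=1$, or else $j=2$ and $J$ depends only on differences of class-conditionals.

Let $\mathcal X$ have $K+1$ points, and identify a problem with a $K\times(K+1)$ row-stochastic matrix. Choose such a matrix $V$ with positive entries and rank $K$, whose kernel is spanned by a vector $c$ with distinct nonzero entries. This is possible because $c^\perp$ meets the open simplex whenever $c$ has entries of both signs. Below, arithmetic on vectors is entrywise.

We first record a necessary condition. Suppose that $V'$ is a nondegenerate problem with kernel spanned by $c'$, and that $\eta_V\in\mathcal E(V')$, where $V'$ also has positive entries. Then $BV'=V\,\mathrm{diag}(w)$ for some $B$ with $B\mathbf 1=\mathbf 1$ and some positive $w$. Taking row sums gives $Vw=V\mathbf 1$, so $w=1+bc$ for a scalar $b$. Multiplying by $c'$ shows that $wc'$ lies in the kernel of $V$. So, for some scalar $a$,
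$$c'_x(1+bc_x)=ac_x\quad\text{for all }x.\tag{10}$$
In each case we find a $V'$ for which $\eta_V$ is a minimiser but Equation 10 fails. This contradicts strict propriety up to corruption.

**Case $j=2$.** Choose a small $\xi\perp\mathbf 1$ with $t=-\langle\xi,c\rangle\ne0$, and add $\xi^\top$ to every row of $V$. The resulting problem $V'$ has the same row differences as $V$, so $\eta_V$ minimises its risk. Its kernel is spanned by $c'=c+t$.

Equation 10 would give $(\zeta+t)(1+b\zeta)=a\zeta$ at $K+1\ge3$ distinct values of $\zeta$, and hence identically. Setting $\zeta=0$ gives $t=0$, a contradiction.

**Case $j=1$.** By the proof of Theorem 3, $J$ is determinantal of weight one. So, for a problem $U$ on $\mathcal X$,
$$J^U(s)=\langle c(U),\omega(s)\rangle,$$
where $c(U)$ is the vector of signed maximal minors of $U$, and $\omega(s)$ does not depend on $U$. For $U$ of rank $K$, the vector $c(U)$ spans its kernel. Rescale $c$ so that $c=c(V)$. For positive $w$, note that $c(V\,\mathrm{diag}(w))$ is a positive multiple of $c/w$.

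For small $t\ne0$, the matrix $V\,\mathrm{diag}(1+tc)$ is a problem with the same class-probability function as $V$. By propriety, $\eta_V$ minimises both $\langle c,\omega(s)\rangle$ and $\langle c/(1+tc),\omega(s)\rangle$. It therefore minimises $\langle c',\omega(s)\rangle$, where
$$c'=c+\frac c{1+tc}=\frac{c\,(2+tc)}{1+tc}.$$
Let $V'$ be $V\,\mathrm{diag}(c/c')$ with its rows normalised. Then $c(V')$ is a positive multiple of $c'$, so $\eta_V$ minimises the risk of $V'$.

Equation 10 would give $(2+t\zeta)(1+b\zeta)=a(1+t\zeta)$ at three or more distinct values of $\zeta$, and hence identically. The quadratic coefficient gives $b=0$. The other two coefficients then give $a=1$ and $a=2$, a contradiction. ∎

### B.4. Regret and sample bounds

*Proof of Proposition 6.* Here $W(t_0,t_1,t_2)=\frac12\big(t_2(t_1-t_0),\,t_1(t_2-t_0)\big)$.

For the upper bound, observe that
$$r=|W(\phi)|-|W(s)|+\langle W(s)-W(\phi),N(s)\rangle\le2\,|W(\phi)-W(s)|.$$
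On $[-1,1]^3$, the three partial derivatives of $W$ have norms at most $1/\sqrt2$, $\sqrt5/2$ and $\sqrt5/2$. These sum to less than $3$, and taking expectations gives the claim.

For the lower bound, let $\epsilon$ denote the infimum in the statement. Taking $d=0$ and $c\to\infty$ shows that $\epsilon\le\mathbb E\phi^2$.

Fix $x_1,x_2$ with $\phi(x_1)=a>0$ and $\phi(x_2)=-b<0$. Put
$$w(t)=W(t,a,-b)=\tfrac12\big(b(t-a),\,-a(t+b)\big).$$
The function $b|t-a|+a|t+b|$ is convex, and equals $(a+b)|t|$ outside $(-b,a)$. So for all real $t,t'$,
$$|w(t)|\le\tfrac12(a+b)\max\{1,|t|\},\qquad|\det(w(t),w(t'))|=\tfrac14ab(a+b)|t-t'|.$$
For $t\in[-1,1]$, it follows that
$$\mathrm{dist}\big(w(t),\mathbb Rw(t')\big)\ge\frac{ab}2\cdot\frac{|t-t'|}{\max\{1,|t'|\}}\ge\frac{ab}4\,|t-\mathrm{clip}(t')|.\tag{11}$$

Write $s_i=s(x_i)$, and suppose first that $s_1,s_2,0$ are distinct. Solve $c+ds_i=s_i/\phi(x_i)$ for $i=1,2$. We have $c\ne0$, since $\phi(x_1)\ne\phi(x_2)$. The map $T_0(t)=t/(c+dt)$ sends $s_i$ to $\phi(x_i)$, and direct substitution gives
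$$w(T_0(s_0))=\frac{c\,W(s_0,s_1,s_2)}{\prod_{i=0}^2(c+ds_i)}.$$
Let $T\in\mathcal T$ be the clipped version of $T_0$. Lemma 9(c) and Equation 11 yield
$$r(x_0,x_1,x_2)\ge\frac{a^2b^2}{16(a+b)}\,\big(\phi(x_0)-T(s_0)\big)^2.\tag{12}$$
This also holds when $s_0$ is the pole of $T_0$. Indeed $W(\cdot,s_1,s_2)$ never vanishes, so its line varies continuously, and the middle term of Equation 11 tends to $ab/2$ at the pole.

If instead $s_1=s_2$, $s_1=0$ or $s_2=0$, then for all $s_0$ the vector $W(s_0,s_1,s_2)$ lies on $\mathbb Rw(0)$, $\mathbb Rw(-b)$ or $\mathbb Rw(a)$ respectively. So Equation 12 holds with a constant in place of $T(s_0)$. Since $\mathbb E\phi=0$, the mean squared distance from $\phi$ to any constant is at least $\mathbb E\phi^2\ge\epsilon$.

In every case, therefore, $\mathbb E\,r(\mathsf X_0,x_1,x_2)\ge\epsilon\,a^2b^2/(16(a+b))$.

Let $E$ be the event $\phi(\mathsf X_1)>0>\phi(\mathsf X_2)$. The positive and negative parts of $\phi$ both have mean $\Gamma/2$. By Cauchy–Schwarz,
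$$\mathbb E\Big[\frac{a^2b^2}{a+b};E\Big]\ge\frac{(\mathbb E[ab;E])^2}{\mathbb E[a+b;E]}\ge\frac{(\Gamma^2/4)^2}{\Gamma/2}=\frac{\Gamma^3}8.$$
The event with $\mathsf X_1,\mathsf X_2$ exchanged contributes the same amount. Hence $\mathrm{regret}^D(s)\ge\epsilon\,\Gamma^3/64$. ∎

*Proof of Proposition 7.* Use $f_i,g_i,F,G$ as in the proof of Theorem 1. By Lemma 10, there is $\tau>0$, depending only on $D$, for which the event
$$\min_i|f_i(\mathbf 1)|\ge\tau,\qquad\|F\|\le1/\tau,\qquad\|F^{-1}\|\le1/\tau$$
has probability $p_0>0$. Fix $\mathbf z_1,\dots,\mathbf z_K$ in this event such that
$$\sum_{i\ne l}\mathbb E\,r(\mathsf X,\mathbf z_i,\mathbf z_l)\le K^2\,\mathrm{regret}^D(s)/p_0.\tag{13}$$
Put $a=F\eta(x)$. At $(x,\mathbf z_i,\mathbf z_l)$ we have $W(\eta)=f_i(\mathbf 1)f_l(\mathbf 1)\,(a_i,a_l)$.

Suppose that $g_l(\mathbf 1)=0$ for some $l$, and take $i\ne l$. The first coordinate of $W(s)$ then vanishes, so Lemma 9(c) gives $r\ge\tau^3a_i^2/2$. Moreover $\mathbb E\,a_i^2\ge\tau^2\lambda_{\min}(\mathbb E\,\eta\eta^\top)>0$. The regret is thus at least a positive constant depending only on $D$, and the claim holds with $B=I$.

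Otherwise $G$ is defined. Put $b=Gs(x)$ and choose $i$ maximising $|a_i|$, so that $|a_i|\ge\tau/K$. Let $\theta_l$ be the angle between $(a_i,a_l)$ and $(b_i,b_l)$. Lemma 9(c) gives
$$r(x,\mathbf z_i,\mathbf z_l)\ge\frac{\tau^3}{2K}\sin^2\theta_l.$$
Also $|a_ib_l-a_lb_i|\le\sqrt2\,|a_i|\,|b|\sin\theta_l$. Comparing $b$ with $(b_i/a_i)a$, we obtain
$$\sin^2\angle(a,b)\le2\sum_{l\ne i}\sin^2\theta_l,$$
which also holds when $b=0$. Applying $F^{-1}$ increases the sine of an angle by at most its condition number, which is at most $\tau^{-2}$. Take $B=F^{-1}G$ and use Equation 13. ∎

*Proof of Proposition 8.* We use the following inequality (Rio, 2009): for martingale differences $\xi_i$ and $p\ge2$,
$$\Big\|\sum_i\xi_i\Big\|_p^2\le(p-1)\sum_i\|\xi_i\|_p^2.$$
Let $g$ be a bounded kernel of order $k$ with mean zero in each argument. Group the terms of its sum over $i_1<\dots<i_k\le n$ by their largest index. The groups are martingale differences, and conditionally on its last argument each group is a sum of the same kind of order $k-1$. By induction, the whole sum has squared $L^p$ norm at most $p^k\binom nk\|g\|_\infty^2$. For $k\le m$, the corresponding average $U_k(g)$ therefore satisfies
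$$\|U_k(g)\|_p\le(pm/n)^{k/2}\,\|g\|_\infty.\tag{14}$$

Put $z_i=A^{-1}e_{\mathsf Y_i}$. By Equation 6, $\hat{\mathbb L}(s)/(\det A)^2$ is the U-statistic with kernel
$$-\big\langle W(z_1,\dots,z_m),\,N(s(\mathsf X_1),\dots,s(\mathsf X_m))\big\rangle.$$
By Theorem 1, its mean is $\mathbb L^D(s)$.

On standard basis vectors, the coordinates of $W$ lie in $\{0,\pm1\}$. Hence $|W(z_1,\dots,z_m)|\le\sqrt2\prod_i\|z_i\|_1$. By Equation 1, integrating out one argument of the kernel is the same as replacing it with a clean example, whose label vector has norm one. So the conditional expectation of the kernel given any $k$ arguments is at most $\sqrt2\,\kappa^k$ in absolute value.

We have $\kappa\ge1$, since $A^{-1}\mathbf 1=\mathbf 1$. The $k$th Hoeffding projection of the symmetrised kernel is therefore bounded by $\sqrt2\,(2\kappa)^k$. With $\vartheta=2\kappa\sqrt{pm/n}$, the Hoeffding decomposition and Equation 14 give
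$$\Big\|\frac{\hat{\mathbb L}(s)}{(\det A)^2}-\mathbb L^D(s)\Big\|_p\le\sqrt2\sum_{k=1}^m\binom mk\vartheta^k.$$

If $m\vartheta>1$, the claimed bound exceeds $2\sqrt2$ and is trivial. Otherwise the right side is at most $2\sqrt2\,m\vartheta$. By Markov's inequality and a union bound, with probability at least $1-|\mathcal S|e^{-p}\ge1-\delta$, the deviation is at most $2\sqrt2\,e\,m\vartheta$ for all $s\in\mathcal S$. The excess risk of $\hat s$ is then at most
$$4\sqrt2\,e\,m\vartheta\le31\,m^{3/2}\,\kappa\sqrt{p/n}.\qquad∎$$
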